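# Identifiability and Adaptive Confidence Intervals for the Mixture Forward–Incubation-Time Model under Log-Scale Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixture forward–incubation-time model, an observed duration is a complete incubation period with probability $p$ and a forward time otherwise. The incubation distribution $F$ is usually taken to be Weibull, Gamma, or lognormal. In all three families $\log F(e^x)$ is concave, and we ask what can be learned from this property alone. We show that it identifies $(p,F)$ whenever $p>0$ and $F(t)=o(t)$ near zero. From $n$ exactly observed durations, we construct a confidence interval for $p$ and a confidence band for $F$ that need no tuning and have finite-sample coverage over the whole class. For $0<p<1$, their length is of order $n^{-(\alpha-1)/(2\alpha-1)}$ at a Weibull or Gamma distribution with shape $\alpha>1$, and $n^{-1/2+o(1)}$ at a lognormal distribution. At each of these distributions, no procedure valid over the class has length of smaller order. For shape $\alpha\le1$, $p$ is not identifiable. If the epidemic grows at an unknown exponential rate, then for $0<p<1$ the threshold for identifiability moves from shape 1 to shape 2.

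## 1. Introduction

The length of a quarantine is set from the distribution of the incubation period, the delay from infection to symptoms. This distribution is hard to estimate early in an outbreak because infection times are seldom observed. When each case comes with an exposure window, nonparametric and semiparametric methods are available (Kreiss and Van Keilegom, 2020; Groeneboom, 2024). Such methods matter because a wrongly chosen parametric family can bias the upper quantiles (Arntzen et al., 2023).

Qin et al. (2020) proposed a design that needs no exposure window. For travelers who left Wuhan without symptoms of COVID-19, they recorded only the duration $T$ from departure to onset. Let the incubation period $Y>0$ have density $f$, distribution function $F=1-\bar F$, and mean $\mu$. A proportion $p$ of the travelers are infected at departure, so that $T=Y$. The others were infected earlier, and for them $T$ is a forward time of a renewal process in equilibrium. The density of $T$ is therefore

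$$h(t)=pf(t)+(1-p)g(t),\qquad g(t)=\bar F(t)/\mu,\qquad t>0. \tag{1.1}$$

We require $\mu<\infty$ unless $p=1$. The data are independent copies $T_1,\dots,T_n$ of $T$, whose distribution function is denoted by $H$.

The theory of model (1.1) has so far been parametric. Deng et al. (2021) studied likelihood inference. Wang et al. (2024) compared right tails to prove identifiability within each of the Weibull, Gamma, and lognormal families, apart from the exponential case, for which they developed a test. They noted that a nonparametric $f$ might not be identifiable and left the choice of suitable assumptions open.

The three families have a property in common: $\log F(e^x)$ is concave in $x$. We ask whether this property is what separates the two components of (1.1), and how much of the parametric precision remains if nothing else is assumed. To our knowledge, this question has not been considered. Our answer has three parts.

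First, concavity identifies $(p,F)$ if $p>0$ and $F(t)=o(t)$ near zero. Without a restriction on $F$, every proportion in $[p,1]$ would fit equally well.

Second, concavity allows two-sided confidence sets with finite-sample coverage. If $0<p<1$ and $F(t)=o(t)$, they shrink at a rate determined by the left tail of $F$. At every lognormal distribution, and every Weibull or Gamma distribution with shape above 1, this rate is optimal up to a constant and is slower than $n^{-1/2}$.

Third, if $0<p<1$ and $F$ has a left-tail index above 2, the durations also identify an unknown epidemic growth rate. Identifiability in this larger model fails at Weibull and Gamma distributions with shape below 2.

Two lines of work supply ideas that we use. In mixtures with one known and one arbitrary component, the proportion can be bounded from one side only (Blanchard, Lee, and Scott, 2010; Patra and Sen, 2016). Theorem 1(a) is the analogue for (1.1), in which neither component is known. For monotone and convex regression, Cai, Low, and Xia (2013) obtained intervals of optimal order at each individual function. We borrow that benchmark, as well as the device of stopping along dyadic scales and then using an independent sample. Our difficulty is that $p$ depends on the value of $h$ at the boundary $t=0$, where monotonicity controls the bias in one direction only. The main new step is inequality (3.1), in which a visible rise of $h$ at a fixed scale bounds the bias at all smaller scales.

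Section 2 treats identifiability. Section 3 gives the confidence sets, their length, and the lower bound. Section 4 allows epidemic growth, and Section 5 discusses implications and limitations. All proofs are in the supplementary material that follows the references.

## 2. Identifiability of $(p,F)$

Put $c=(1-p)/\mu$ and, when $p>0$, $\kappa=c/p$. For $s\ge0$, define

$$L(s)=\mathbb E e^{-sT},\qquad \varphi(s)=\mathbb E e^{-sY},\qquad R_sf(t)=\int_t^\infty e^{-s(y-t)}f(y)\,dy .$$

The operator $R_s$ is familiar in risk theory (Dickson and Hipp, 2001). Lemma 1 in the supplement shows that, for $p>0$,

$$p=L(\kappa),\qquad \bar F=R_\kappa h/p, \tag{2.1}$$

$$sL(s)-c=p(s-\kappa)\varphi(s),\qquad s\ge0. \tag{2.2}$$

Thus $\kappa$ is the only root of $sL(s)=c$. Given $H$, the single number $c$ determines both $p$ and $F$.

We use two conditions on $F$.

**A1.** $F$ has a density and a finite mean, and $x\mapsto\log F(e^x)$ is concave, with $\log0=-\infty$.

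Let $\mathcal F$ be the class defined by A1. In reliability theory, this concavity is called a decreasing proportional reversed failure rate (Oliveira and Torrado, 2015). Let $\mathcal F_0$ consist of the distributions with finite mean for which $\log Y$ has a log-concave density. It contains the Weibull, Gamma, and lognormal families; see Jones and Noufaily (2015) for further examples. We have $\mathcal F_0\subset\mathcal F$, because a log-concave density has a log-concave distribution function (Bagnoli and Bergstrom, 2005).

For $F\in\mathcal F$, let $\tau=\inf\{t:F(t)>0\}$. For $t>\tau$, let $\rho(t)$ be the right derivative of $\log F(e^x)$ at $x=\log t$. Then $\rho$ is nonincreasing and equals $tf(t)/F(t)$ almost everywhere. Define the *left-tail index*

$$\alpha(F)=\rho(\tau+)\in(0,\infty].$$

It equals the shape parameter for a Weibull or Gamma distribution. It is infinite for a lognormal distribution and whenever $\tau>0$.

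**A2.** $\alpha(F)>1$.

If A2 holds, then $F(t)=o(t)$ as $t\downarrow0$. If it fails, then $F(t)/t$ is nonincreasing, and hence so is $f(t)=\rho(t)F(t)/t$. Within $\mathcal F$, condition A2 therefore excludes exactly the nonincreasing densities, under which the most likely time of onset is the moment of infection.

**Theorem 1.** *Assume model (1.1) with $p>0$.*

*(a) Suppose that $F(t)=o(t)$ as $t\downarrow0$. If competing incubation densities are unrestricted, then the set of proportions compatible with $h$ is exactly $[p,1]$. Each of them corresponds to one incubation distribution.*

*(b) Suppose that $F$ satisfies A1 and A2. If $(p_2,F_2)\in[0,1]\times\mathcal F$ gives the same $H$, then $(p_2,F_2)=(p,F)$.*

In part (b), the competitor need not satisfy A2 or have $p_2>0$. For the usual families we obtain the following.

**Corollary 1.** *Let $0<p<1$.*

*(a) If $F$ is lognormal, or Weibull or Gamma with shape $\alpha>1$, then $(p,F)$ is identifiable within $[0,1]\times\mathcal F$.*

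*(b) If $F$ is Weibull or Gamma with shape $\alpha\le1$, then $p$ is not identifiable, even within $(0,1)\times\mathcal F_0$.*

For the distributions in (a), the identifiability proved by Wang et al. (2024) thus extends across families and to a nonparametric class. For $\alpha<1$, it depends on the parametric form.

## 3. Confidence Sets for $p$ and $F$

### 3.1 Construction

By (2.1) and (2.2), the task is to bound $c$. Define

$$M(t)=H(t)/t,\qquad \Delta(s)=H(2s)-2H(s).$$

Here $\Delta(s)$ is the probability of $(s,2s]$ minus that of $(0,s]$. Lemma 2 in the supplement shows that if $F\in\mathcal F$ and $\Delta(s)>0$, then $p\ge\Delta(s)$ and

$$M(u/2)-\frac{M(u)-M(u/2)}{\Delta(s)}\ \le\ c\ \le\ M(u/2)\qquad\text{for all }0<u\le s. \tag{3.1}$$

Both bounds depend on $H$ alone. We choose $s$ and $u$ from one half of the sample and estimate the bounds from the other.

Fix $\gamma\in(0,1)$ and $n\ge2$. Let $N(t)$ count the observations in $(0,t]$ among the first $n_1=\lfloor n/2\rfloor$. Let $\hat H$ be the empirical distribution function of the other $n_2=n-n_1$ observations, and let $\hat L(k)=\int e^{-kt}\,d\hat H(t)$.

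**Step 1.** Let $\hat s$ be the smallest maximizer of $N(2s)-2N(s)$ over $s>0$. Let $\hat u$ be the largest $u\in\{2^j:j\in\mathbb Z\}$ such that $u\le\hat s$ and $N(u)\le2N(u/2)$.

**Step 2.** Put
$$d=\sqrt{\frac{\log(4/\gamma)}{2n_2}},\qquad \hat\Delta=\hat H(2\hat s)-2\hat H(\hat s)-3d .$$
If $\hat\Delta\le0$, set $I_n=B_n(t)=[0,1]$ for all $t$ and stop.

**Step 3.** From the second half, compute the Clopper–Pearson intervals $[\underline H_1,\overline H_1]$ for $H(\hat u/2)$ and $[\underline H_2,\overline H_2]$ for $H(\hat u)$, each at level $1-\gamma/4$. Put
$$c_L=\frac{2\underline H_1}{\hat u}-\frac{\overline H_2-2\underline H_1}{\hat u\hat\Delta},\qquad c_U=\frac{2\overline H_1}{\hat u}.$$

**Step 4.** Form the following confidence region for $(p,\kappa)$:
$$\mathcal C_n=\{(q,k)\in[\hat\Delta,1]\times[0,\infty):\ |q-\hat L(k)|\le d,\ \ c_L\le qk\le c_U\}.$$
As $(q,k)$ ranges over $\mathcal C_n$, let $I_n$ be the smallest interval containing all values of $q$. Let $B_n(t)$ be the smallest interval containing all values of
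$$1-\frac1q\Big\{\int_{(t,\infty)}e^{-k(y-t)}\,d\hat H(y)\pm2d\Big\}.$$

The procedure has no bandwidth or smoothness parameter, and it requires no optimization over $\mathcal F$.

### 3.2 Coverage and Length

**Theorem 2.** *For every $n\ge2$ and every $(p,F)\in[0,1]\times\mathcal F$,*
$$P\{p\in I_n\ \text{ and }\ F(t)\in B_n(t)\text{ for all }t>0\}\ge1-\gamma .$$

The guarantee includes the exponential distribution and all other unidentifiable cases, so no preliminary test is needed. Inverting the band gives simultaneous intervals for the incubation quantiles.

To describe the length, suppose that A1 and A2 hold and define, for large $n$,

$$u_n=\inf\{u>0:nF(u)^2\ge u\},\qquad \epsilon_n=(nu_n)^{-1/2}=F(u_n)/u_n. \tag{3.2}$$

Then $u_n\downarrow\tau$, $\epsilon_n\to0$, and $n^{-1/2}=O(\epsilon_n)$. Roughly, $u_n$ is the first time at which the number of complete incubation periods exceeds the sampling noise in the number of forward times.

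**Theorem 3.** *Suppose that $0<p<1$ and that $F$ satisfies A1 and A2. Then, with $\sup\emptyset=0$,*
$$\sup_{q\in I_n}|q-p|=O_p(\epsilon_n),\qquad \sup_{t>0}\ \sup_{z\in B_n(t)}|z-F(t)|=O_p(\epsilon_n).$$

**Example 1** (Weibull and Gamma distributions). If the shape is $\alpha>1$, then $F(u)\asymp u^\alpha$ near zero. Hence $u_n\asymp n^{-1/(2\alpha-1)}$ and
$$\epsilon_n\asymp n^{-(\alpha-1)/(2\alpha-1)}.$$

**Example 2** (Lognormal distribution). If $\log Y$ has variance $\sigma^2$, then $\log F(u)\sim-(\log u)^2/(2\sigma^2)$. Hence $\log(1/u_n)\sim\sigma\sqrt{\log n}$ and
$$\epsilon_n=n^{-1/2}\exp\big[\{\sigma/2+o(1)\}\sqrt{\log n}\big].$$

**Example 3** (Minimum incubation period). If $\tau>0$, then $\epsilon_n\asymp n^{-1/2}$. The procedure attains this rate without being told that $\tau$ is positive.

Theorems 2 and 3 also give a test of whether both subgroups of travelers are present. Reject $p\in\{0,1\}$ when $I_n$ contains neither value. This test has level $\gamma$ over $\mathcal F$ and is consistent under the conditions of Theorem 3.

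### 3.3 A Matching Lower Bound

The next result holds at each individual distribution. It applies even to procedures that are valid only over the smaller class $\mathcal F_0$.

**Theorem 4.** *Let $0<p<1$ and $\gamma<1/2$. Let $F$ be lognormal, or Weibull or Gamma with shape $\alpha>1$.*

*(a) Let $J_n$ be any confidence intervals for the mixing proportion with coverage at least $1-\gamma$ throughout $(0,1)\times\mathcal F_0$. For every $\omega>0$ there is a constant $C>0$, not depending on the choice of $J_n$, such that*
$$\liminf_{n\to\infty}P_{p,F}\{\operatorname{length}(J_n)\ge C\epsilon_n\}\ge1-2\gamma-\omega .$$

*(b) The same holds for confidence intervals for $F(t)$, with $C$ depending on $t$. Here $t>0$ is arbitrary in the Weibull and Gamma cases, and lies outside a set of isolated points in the lognormal case.*

The rates in Examples 1 and 2 are therefore exact, and adaptation costs no logarithmic factor. Part (b) includes the large values of $t$ that matter for quarantine. The precision attainable there is set by the behavior of $F$ near zero.

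## 4. Identifiability under Epidemic Growth

The equilibrium assumption is doubtful in a growing epidemic, where recent infections are overrepresented (Zhao et al., 2021). Suppose that incidence grows at an unknown rate $r\ge0$. An infection occurring $y$ time units before departure then has weight $e^{-ry}$, and (1.1) becomes

$$h(t)=pf(t)+(1-p)\frac{R_rf(t)}{\int_0^\infty R_rf(y)\,dy}. \tag{4.1}$$

The case $r=0$ is model (1.1). We still observe only the durations.

**Theorem 5.** *Assume model (4.1) with $0<p<1$ and $r\ge0$.*

*(a) If $F\in\mathcal F$ and $\alpha(F)>2$, then $(p,r,F)$ is identifiable within $[0,1]\times[0,\infty)\times\mathcal F$.*

*(b) If $F$ is Weibull or Gamma with shape $\alpha<2$, then $(p,r,F)$ is not identifiable, even within $(0,1)\times[0,\infty)\times\mathcal F_0$.*

Part (a) covers every lognormal distribution, and every Weibull or Gamma distribution with shape above 2.

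## 5. Discussion

When $0<p<1$ and the incubation density has a positive mode, the concavity shared by the three usual families is enough for identifiability. It does not give the parametric rate $n^{-1/2}$ at any such member of these families.

The Weibull fit to the Wuhan data in Wang et al. (2024) has shape about 1.645, if the estimates in their arXiv version are read in the order $(p,\lambda,\alpha)$. At that shape the optimal rate is about $n^{-0.28}$, so halving the length of an interval takes roughly twelve times as many cases. The same shape lies between the thresholds of Corollary 1 and Theorem 5. There, concavity identifies the model in equilibrium but not under an unknown growth rate.

Our construction avoids the likelihood, which is unbounded even in the Weibull family. To see this, take $p=1/2$ and scale parameter $T_{(n)}=\max_iT_i$, and let $\alpha\to\infty$. Then $f(T_{(n)})=\alpha/(eT_{(n)})\to\infty$, while $g(T_i)\ge1/(eT_{(n)})$ for every $i$. Likelihood methods for (1.1) must therefore restrict the parameters or use a local maximum.

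The results have several limitations. They concern exactly recorded durations and do not apply directly to the Wuhan data, which are in whole days. The constants in Section 3.1 are conservative, and we have not studied the procedure numerically. The lower bound is proved only at the three families. For model (4.1), we have not treated the boundary shape $\alpha=2$ or constructed confidence sets.

---

# Supplementary Material

Throughout, $K$ denotes a positive constant that may change from line to line. It may depend on the true parameters and on $\gamma$, but not on $n$.

## S1. Three Technical Lemmas

For distinct $r,s\ge0$, Fubini's theorem gives the resolvent identity on integrable functions:

$$R_r-R_s=(s-r)R_rR_s=(s-r)R_sR_r. \tag{S1}$$

**Lemma 1.** *(a) Under model (1.1) with $p>0$, identities (2.1) and (2.2) hold.*

*(b) Let $r,\kappa\ge0$ and $\kappa_2>0$. Then $v=f-(\kappa_2-\kappa)R_{r+\kappa_2}f$ satisfies*
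$$v+\kappa_2R_rv=f+\kappa R_rf .$$

*Proof.* Since $h=p(f+\kappa R_0f)$, (S1) gives $R_\kappa h=pR_0f=p\bar F$. At $t=0$ this reads $L(\kappa)=p$. For $s>0$, (S1) also gives
$$L(s)=R_sh(0)=p\varphi(s)+p\kappa\{1-\varphi(s)\}/s .$$
This is (2.2), and the case $s=0$ is immediate. For (b), substitute $\kappa_2R_rR_{r+\kappa_2}=R_r-R_{r+\kappa_2}$. ∎

We use part (b) in the following way. If $v\ge0$ and $0<\int(1+t)v(t)\,dt<\infty$, then the density proportional to $v+\kappa_2R_0v$ has the form (1.1), with incubation density $v/\int v$ and with $\kappa_2$ in place of $\kappa$. Likewise, the density proportional to $v+\kappa_2R_rv$ has the form (4.1).

The second lemma controls the bias $D(t)=M(t)-c$.

**Lemma 2.** *Assume model (1.1) with $p\in[0,1]$ and $F\in\mathcal F$.*

*(a) Suppose that $\Delta(s)>0$. Then $p\ge\Delta(s)$, $\alpha(F)>1$, and $M(0+)=c$. The function $D$ is nonnegative and nondecreasing on $(0,s]$, and*
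$$\{1+\Delta(s)\}D(u/2)\le D(u)\le pF(u)/u,\qquad 0<u\le s. \tag{S2}$$
*In particular, (3.1) holds.*

*(b) If $p>0$ and $\alpha(F)>1$, then $\Delta(s)>0$ for some $s$.*

*Proof.* Because $g$ is nonincreasing, its contribution to $\Delta(s)$ is nonpositive. Hence $\Delta(s)\le p$, and we may assume $p>0$. We have
$$H(t)=pF(t)+c\int_0^t\bar F=ct+pF(t)-c\int_0^tF .$$
Thus $M=c$ on $(0,\tau]$, and for all $t>0$,
$$D(t)\le pF(t)/t\le M(t). \tag{S3}$$
Now use $tM'=h-M$ and $tF(t)-\int_0^tF=\int_0^ty\,dF(y)$. For almost every $t>\tau$,
$$tM'(t)=\frac{pF(t)}{t}\,b(t),\qquad b(t)=\rho(t)-1-\kappa\,\mathbb E(Y\mid Y\le t). \tag{S4}$$
The function $b$ is nonincreasing, because $\rho$ is nonincreasing and the conditional mean is nondecreasing.

**For (a).** The hypothesis means that $M(2s)>M(s)$. By (S4), $b(t_1)>0$ for some $t_1>\max(s,\tau)$. Hence $\alpha(F)>1$, so $F(t)=o(t)$ and $D(0+)=0$. Also $b>0$ on $(\tau,t_1]$, so $D$ is nonnegative and nondecreasing on $(0,s]$. If $s\le\tau$, then $D=0$ there and (S2) is trivial.

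Let $s>\tau$, so that $b(s)>0$. For $t>s$, (S3) and (S4) give $tM'(t)\le b(s)M(t)$. Integrating over $(s,2s)$ and using $2H(s)<H(2s)\le1$, we get
$$2^{b(s)}\ge\frac{M(2s)}{M(s)}=1+\frac{\Delta(s)}{2H(s)}\ge1+\Delta(s).$$
For $\tau<t<s$, (S3) and (S4) give $tD'(t)\ge b(s)D(t)$. Therefore $D(t)t^{-b(s)}$ is nondecreasing on $(0,s]$, and $D(u)\ge2^{b(s)}D(u/2)$. This proves (S2). It follows that
$$0\le\Delta(s)D(u/2)\le M(u)-M(u/2),$$
which is (3.1).

**For (b).** If $\tau=0$, then $b(0+)=\alpha(F)-1>0$. If $\tau>0$, then $b(\tau+)=\infty$. In either case $M$ is constant on $(0,\tau]$ and strictly increasing on some interval $(\tau,t_1]$. Hence $\Delta(t_1/2)>0$. ∎

The third lemma provides perturbations that stay in $\mathcal F_0$. Put $m_s=R_sf/f$.

**Lemma 3.** *Consider either of the following cases.*

*(i) $f$ is lognormal, or Weibull or Gamma with $\alpha\ne1$. The set $J\subset(0,\infty)$ is compact, and $m=m_s$ with $s\in J$.*

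*(ii) $f$ is Weibull or Gamma with $1<\alpha<2$, and $r\ge0$. The set $J\subset(r,\infty)$ is compact, and $m=m_s/\varphi(s)-m_r/\varphi(r)$ with $s\in J$.*

*For all sufficiently small $A>0$, uniformly in $s\in J$, the function $v=f(1-Am)$ is positive exactly on a half-line $(t_*,\infty)$, and $v_+/\int v_+$ is the density of a member of $\mathcal F_0$. In case (ii), and in case (i) with $\alpha<1$, we have $t_*=0$.*

*Proof.* A dot denotes $t\,d/dt$, that is, differentiation in $\log t$. Put $\ell=\log f$, $a=\dot\ell$, and $w=-\ddot\ell$. With rate parameter $\lambda$, we have $w=\alpha^2(\lambda t)^\alpha$ in the Weibull case and $w=\lambda t$ in the Gamma case. In the lognormal case, $w=\sigma^{-2}$. We claim that there are $t_0$ and $K$, independent of $s\in J$, such that

$$\ddot m\ge0\ \text{ on }(0,t_0],\qquad |m|\le K\ \text{ and }\ \ddot m\ge-Kw\ \text{ on }[t_0,\infty). \tag{S5}$$

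Assume (S5) and let $A\le1/(2K)$. Then $1-Am\ge1/2$ on $[t_0,\infty)$. On $(0,t_0]$, the function $m$ is convex in $\log t$, so $\{Am<1\}$ meets this range in an interval containing $t_0$. Thus $\{v>0\}$ is a half-line. On it, the second derivative of $\log v$ in $\log t$ is at most
$$-w-\frac{A\ddot m}{1-Am}\le0 .$$
This is the required log-concavity.

In case (i) we have $m\ge0$. If also $\alpha<1$, then $f$ is decreasing and $m\le1/s$. In case (ii) we show below that $m$ is bounded. These facts give $v_+\le Kf$, hence a finite mean, and they give the assertions about $t_*$. It remains to prove (S5).

*Case (i), near zero.* From $(R_sf)'=sR_sf-f$ we obtain $\dot m_s=(st-a)m_s-t$, and then
$$\ddot m_s=\{(st-a)^2+st+w\}m_s-t(1+st-a).$$
As $t\downarrow0$, $a(t)$ tends to a nonzero limit in $(-1,\infty]$. Thus, for small $t$, the expression in braces is bounded away from zero and $1+st-a\le3$. Moreover, $m_s/t=R_sf/(tf)\to\infty$ uniformly in $s\in J$. Hence $\ddot m_s>0$ on some interval $(0,t_0]$.

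*Case (i), away from zero.* Fix any $t_0>0$, and put $\delta(t,y)=\ell(t+y)-\ell(t)$. Then
$$m_s=\int_0^\infty e^{-sy+\delta}\,dy,\qquad \ddot m_s=\int_0^\infty e^{-sy+\delta}(\dot\delta^2+\ddot\delta)\,dy, \tag{S6}$$
where
$$\ddot\delta=t\{\ell'(t+y)-\ell'(t)\}+t^2\{\ell''(t+y)-\ell''(t)\}.$$
For $t\ge t_0$ we have $e^\delta\le K$, because $f$ is positive, continuous, and eventually decreasing. The derivatives of $\delta$ grow at most polynomially in $y$, which justifies differentiating under the integral.

For $x\ge t_0$, the quantity $x|\ell''(x)|+x^2|\ell'''(x)|$ is at most $K(x^{-1}+x^{\alpha-1})$ in the Weibull case, $K/x$ in the Gamma case, and $K(1+|\log x|)/x$ in the lognormal case. In each case it is at most $Kw(x)$. Also, $w(x)\le w(t)(1+y/t_0)^K$ for $t\le x\le t+y$. The mean value theorem now gives
$$|\ddot\delta(t,y)|\le Ky(1+y)^Kw(t),\qquad t\ge t_0. \tag{S7}$$
Since $s$ is bounded away from zero, (S6) and (S7) give the second part of (S5).

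*Case (ii), near zero.* Put $\psi=fm=R_sf/\varphi(s)-R_rf/\varphi(r)$, so that $\psi(0)=0$. Since $f(t)\to0$ and $tf'(t)\to0$, we have $\psi'(t)\to s-r$ and $t\psi''(t)\to0$, uniformly in $s\in J$. Each of $\psi,\dot\psi,\ddot\psi$ therefore equals $(s-r)t\{1+o(1)\}$. As $a\to\alpha-1$ and $w\to0$,
$$f\ddot m=\ddot\psi-2a\dot\psi+(a^2+w)\psi=(s-r)t\{(2-\alpha)^2+o(1)\}.$$
Thus $\ddot m>0$ near zero. Also, $m=O(t^{2-\alpha})$ is bounded there.

*Case (ii), away from zero.* Here $\ell$ is concave, so $\delta(t,y)\le\delta(t_0,y)\le K-y/K$ for $t\ge t_0$. Because $\alpha<2$, the function $|\ell''|$ is decreasing and $\{t\ell''(t)\}^2\le Kw(t)$ for $t\ge t_0$. Hence $\dot\delta^2\le Ky^2w(t)$. Together with (S6) and (S7), this gives $m_s\le K$ and $|\ddot m_s|\le Kw$ on $[t_0,\infty)$, uniformly over all $s\ge0$. Applying these bounds at $s$ and at $r$ proves (S5) and the boundedness of $m$. ∎

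## S2. Proofs of Theorem 1 and Corollary 1

**For Theorem 1(a).** If $0<\kappa_2\le\kappa$, then the function $v$ of Lemma 1(b), with $r=0$, is nonnegative and has a finite first moment. It yields a representation of $h$ whose proportion is $L(\kappa_2)$, by (2.1). Together with the representation $p_2=1$, $f_2=h$, these fill the interval $[p,1]$. Since $L$ is strictly decreasing, (2.1) shows that each positive proportion determines $\kappa_2$ and $F_2$.

Suppose next that a representation has $0<p_2<p$. Then $\kappa_2>\kappa$, and (2.1) gives $p_2f_2=h-\kappa_2R_{\kappa_2}h$. Since $F(t)=o(t)$, we have $H(t)/t\to c$. By (2.2),
$$\lim_{t\downarrow0}p_2F_2(t)/t=c-\kappa_2L(\kappa_2)=-p(\kappa_2-\kappa)\varphi(\kappa_2)<0,$$
which is impossible. If $p_2=0$, then $h$ is nonincreasing with $h(0+)=c$. Hence $sL(s)\le c$ for all $s$, contradicting (2.2).

**For Theorem 1(b).** By Lemma 2(b), $\Delta(s)>0$ for some $s$. This is a property of $H$, so Lemma 2(a) applies to both representations. It gives $p_2>0$ and $c_2=M(0+)=c$. Now (2.2) gives $\kappa_2=\kappa$, and (2.1) gives $(p_2,F_2)=(p,F)$. ∎

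**For Corollary 1.** Part (a) follows from Theorem 1(b). If $\alpha=1$, then $f=g$ and every proportion gives the same $h$. If $\alpha<1$, take $v=f-\xi R_{\kappa+\xi}f$ with $\xi>0$ small. By Lemma 3(i), $v$ is positive and $v/\int v$ is the density of a member of $\mathcal F_0$. By Lemma 1, it yields the same $h$ with proportion $L(\kappa+\xi)\in(0,p)$. ∎

## S3. Proof of Theorem 2

Condition on the first half of the sample, which fixes $\hat s$ and $\hat u$. Massart's (1990) inequality gives
$$P(\|\hat H-H\|_\infty>d)\le2e^{-2n_2d^2}=\gamma/2 .$$
Therefore, with probability at least $1-\gamma$, we have $\|\hat H-H\|_\infty\le d$ and both Clopper–Pearson intervals cover. We work on this event.

If $\hat\Delta\le0$, there is nothing to prove. Otherwise $\Delta(\hat s)\ge\hat\Delta>0$, and Lemma 2(a) gives $p\ge\hat\Delta$. Also,
$$0\le M(\hat u)-M(\hat u/2)\le(\overline H_2-2\underline H_1)/\hat u ,$$
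so (3.1) gives $c_L\le c\le c_U$.

Integration by parts shows that, for all $k,t\ge0$,
$$|\hat L(k)-L(k)|\le\|\hat H-H\|_\infty,\qquad \Big|\int_{(t,\infty)}e^{-k(y-t)}d\hat H(y)-R_kh(t)\Big|\le2\|\hat H-H\|_\infty . \tag{S8}$$
Since $p=L(\kappa)$ and $p\kappa=c$, we obtain $(p,\kappa)\in\mathcal C_n$. Since $\bar F=R_\kappa h/p$, we also obtain $F(t)\in B_n(t)$ for all $t$. ∎

## S4. Proof of Theorem 3

We first locate $\hat s$. We then show that $\hat u$ is neither too large nor too small, and finally bound the confidence sets. Note that $c>0$ and $\kappa>0$.

**Step 1: the choice of $\hat s$.** By Lemma 2(b), $\Delta_0=\frac12\sup_s\Delta(s)$ is positive. The function $\Delta$ is continuous, with limits $0$ at zero and $-1$ at infinity. Hence $S=\{s:\Delta(s)\ge\Delta_0\}$ is a compact subset of $(0,\infty)$. Let $s_1=\min S$ and $s_2=\max S$. By the Glivenko–Cantelli theorem,
$$P(\hat s\in S,\ \hat\Delta\ge\Delta_0/2)\to1. \tag{S9}$$

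Put $\theta(u)=\sqrt{nu}\,D(u)$. Lemma 2(a), applied at $s_2$, gives for $u\le s_2$
$$cu\le H(u)\le Ku,\qquad \theta(u/2)\le\theta(u)/\sqrt2, \tag{S10}$$
$$\tfrac12\Delta_0\,uD(u)\le H(u)-2H(u/2)\le uD(u). \tag{S11}$$

**Step 2: $\theta(\hat u)=O_p(1)$.** The variable $N(u)-2N(u/2)$ has mean $n_1\{H(u)-2H(u/2)\}$ and variance at most $n_1H(u)$. By (S10), (S11), and Chebyshev's inequality,
$$P\{N(u)\le2N(u/2)\}\le K/\theta(u)^2$$
whenever $u\le s_2$ and $\theta(u)>0$. Sum this over the powers of two $u\le s_2$ with $\theta(u)>z$. Along these points $\theta^2$ at least doubles, so the sum is at most $2K/z^2$. Together with (S9), this proves the claim.

**Step 3: $u_n/\hat u=O_p(1)$.** Let $x_0$ be the largest power of two not exceeding $\min(u_n,s_1)$, and put $x_j=2^{-j}x_0$. Because $u_n$ is bounded, $x_0\ge u_n/K$. By (3.2), $nF(x_0)^2\le x_0$, so (S2) gives $\theta(x_0)\le1$. Hence $\theta(x_j)\le2^{-j/2}$.

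Let $E_j$ be the event that $N(x_i)>2N(x_{i+1})$ for all $0\le i<j$. Given $N(x_0),\dots,N(x_j)$, the count $N(x_{j+1})$ is binomial with size $N(x_j)$ and success probability $\pi_j=H(x_{j+1})/H(x_j)$.

A fair binomial variable falls strictly below half its size with probability at most $1/2$. By Pinsker's inequality, the total variation distance between $\mathrm{Bin}(N,\pi)$ and $\mathrm{Bin}(N,1/2)$ is at most $\sqrt N\,|1-2\pi|$. Using Jensen's inequality, (S10), and (S11), we obtain
$$P(E_{j+1})\le\tfrac12P(E_j)+\sqrt{nH(x_j)}\;\frac{x_jD(x_j)}{H(x_j)}\le\tfrac12P(E_j)+\frac{2^{-j/2}}{\sqrt c}.$$
It follows that $P(E_j)\le K2^{-j/2}$, uniformly in large $n$. If $E_j$ fails and $\hat s\in S$, then $\hat u\ge x_j\ge2^{-j}u_n/K$. This proves the claim.

Steps 2 and 3 together give
$$(n\hat u)^{-1/2}=O_p(\epsilon_n),\qquad D(\hat u)=O_p(\epsilon_n),\qquad D(\hat u/2)=O_p(\epsilon_n). \tag{S12}$$

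**Step 4: the limits $c_L$ and $c_U$.** Let $\hat\pi$ be an observed binomial proportion from the second half. By Chebyshev's inequality, every $\pi$ in its Clopper–Pearson interval satisfies $|\pi-\hat\pi|\le\{8\pi/(\gamma n_2)\}^{1/2}$. This implies $|\pi-\hat\pi|\le K(\sqrt{\hat\pi/n}+1/n)$.

Condition on the first half and use $H(\hat u)\le K\hat u$. The four confidence limits then differ from their targets by $O_p(\sqrt{\hat u/n}+1/n)$. After division by $\hat u$, this error is $O_p(\epsilon_n)$. By (S9) and (S12),
$$|c_L-c|+|c_U-c|=O_p(\epsilon_n). \tag{S13}$$

**Step 5: inversion.** There is a constant $k_0$ such that, with probability tending to one, every $(q,k)\in\mathcal C_n$ has $k\le c_U/\hat\Delta\le k_0$. For such a pair, (2.2) gives
$$p\varphi(k_0)|k-\kappa|\le|kL(k)-c|\le k_0(\|\hat H-H\|_\infty+d)+|qk-c| .$$
By (S13), $|k-\kappa|=O_p(\epsilon_n)$ uniformly over $\mathcal C_n$.

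For $k\ge\kappa/2$, we have $|\partial R_kh(t)/\partial k|\le\sup_{y\ge0}ye^{-\kappa y/2}$ for all $t\ge0$. Hence $\sup_t|R_kh(t)-p\bar F(t)|=O_p(\epsilon_n)$, uniformly over $\mathcal C_n$. Taking $t=0$ and using $|q-\hat L(k)|\le d$ and (S8) gives $|q-p|=O_p(\epsilon_n)$. The assertion for $B_n(t)$ now follows from (S8) and $q\ge\hat\Delta\ge\Delta_0/2$. ∎

## S5. Proof of Theorem 4

We use Le Cam's two-point method. The alternative follows the curve of Theorem 1(a) slightly past its endpoint and removes the resulting negative part.

Fix $\eta\in(0,1)$ and put
$$\xi=\eta\epsilon_n,\qquad s=\kappa+\xi,\qquad v=f-\xi R_sf .$$
For large $n$, Lemma 3(i) shows that $v>0$ exactly on a half-line $(t_*,\infty)$, and that $f_n=v_+/\int v_+$ is the density of some $F_n\in\mathcal F_0$. In the three families $u_n\to0$, so eventually $\rho(u_n)>1$. Since $R_sf\le1$,
$$f(u_n)>F(u_n)/u_n=\epsilon_n>\xi R_sf(u_n).$$
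Thus $t_*<u_n$, and $0\le v_-\le\xi\,1_{(0,u_n)}$.

Let $h_n$ be the density proportional to $v_++sR_0v_+$. It has the form (1.1), with incubation distribution $F_n$ and some $p_n\in(0,1)$. By Lemma 1(b),
$$h_n=\frac{h+z_n}{1+\int z_n},\qquad z_n=p(v_-+sR_0v_-),\qquad 0\le z_n\le K\xi\,1_{(0,u_n)} .$$
For large $n$, $h\ge c\bar F\ge c/2$ on $(0,u_n)$. Consequently,
$$\int\frac{(h_n-h)^2}{h}\le\int\frac{z_n^2}{h}\le K\xi^2u_n=\frac{K\eta^2}{n},$$
where $K$ does not depend on $\eta$. The total variation distance between the two laws of the sample is therefore at most $(e^{K\eta^2}-1)^{1/2}$. Choose $\eta$ so that this is at most $\omega$.

**For (a).** We have $\int|h_n-h|=O(\xi u_n)=o(\xi)$. Applying (2.1) to $h_n$ gives
$$p_n=\int e^{-st}h_n(t)\,dt=L(\kappa+\xi)+o(\xi)=p+\xi L'(\kappa)+o(\xi).$$
Since $L'(\kappa)<0$, eventually $|p_n-p|\ge C\epsilon_n$ for some $C>0$. Under $(p,F)$, the interval $J_n$ contains $p$ with probability at least $1-\gamma$, and it contains $p_n$ with probability at least $1-\gamma-\omega$. It thus contains both with probability at least $1-2\gamma-\omega$.

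**For (b).** Since $R_\kappa f=m_\kappa f$,
$$\int v_+=1-\xi\,\mathbb E\,m_\kappa(Y)+o(\xi),\qquad \int_t^\infty v_+=\bar F(t)-\xi\,\mathbb E\{m_\kappa(Y)1(Y>t)\}+o(\xi).$$
Therefore
$$F_n(t)-F(t)=\xi\operatorname{Cov}\{m_\kappa(Y),1(Y>t)\}+o(\xi).$$

For a Weibull or Gamma density with $\alpha>1$, the function $\log f$ is strictly concave. By (S6), $m_\kappa$ is strictly decreasing, so the covariance is negative for every $t>0$.

For a lognormal density, the covariance is real analytic in $t\in(0,\infty)$. It is not identically zero, because $m_\kappa(0+)=\infty$ and so $m_\kappa$ is not constant. Its zeros are therefore isolated.

Wherever the covariance is nonzero, the argument for (a) applies. ∎

## S6. Proof of Theorem 5

Write (4.1) as $h=pf+\beta R_rf$, and in this section put $c=\beta\varphi(r)$. We have
$$R_rf(t)=e^{rt}\varphi(r)-\int_0^te^{r(t-y)}f(y)\,dy .$$
Integrating gives, for every triple $(p,r,F)$,
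$$H(t)=pF(t)+c\int_0^te^{ry}\,dy-\beta\int_0^te^{r(t-y)}F(y)\,dy. \tag{S14}$$

**For (a).** Here $c>0$, and $\alpha(F)>2$ implies $F(t)=o(t^2)$. Thus $H(t)=ct+crt^2/2+o(t^2)$. If $r>0$, this shows that $H$ is not concave. If $r=0$, Lemma 2(b) gives the same conclusion.

Let $(p_2,r_2,F_2)$ give the same $H$. If $\alpha(F_2)\le1$, then $f_2$ is nonincreasing. So is $R_{r_2}f_2(t)=\int_0^\infty e^{-r_2y}f_2(t+y)\,dy$, and $H$ would be concave. Hence $\alpha(F_2)>1$ and $F_2(t)=o(t)$. By (S14), $c_2=M(0+)=c$.

Equating the two versions of (S14) now gives
$$p_2F_2(t)-\beta_2\int_0^te^{r_2(t-y)}F_2(y)\,dy=pF(t)+\frac{c(r-r_2)}2t^2+\frac{c(r^2-r_2^2)}6t^3+o(t^3). \tag{S15}$$
The integral on the left is $o(t^2)$. Therefore $p_2F_2(t)/t^2\to c(r-r_2)/2$, which forces $r_2\le r$.

Suppose that $r_2<r$. The concave function $\log\{p_2F_2(e^x)e^{-2x}\}$ then has a finite limit at $-\infty$, so it is nonincreasing. Thus
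$$p_2F_2(t)\le c(r-r_2)t^2/2\qquad\text{for all }t>0.$$
But $r^2>r_2^2$, and both $pF$ and the integral in (S15) are nonnegative. Hence (S15) gives the strict reverse inequality for small $t$. This contradiction shows that $r_2=r$.

By (S1), for $s>r$,
$$(s-r)L(s)-c=\{p(s-r)-\beta\}\varphi(s)=\{p_2(s-r)-\beta_2\}\varphi_2(s).$$
The middle expression vanishes at $s=r+\beta/p$. Since $(p_2,\beta_2)\ne(0,0)$, it follows that $p_2>0$ and $\beta_2/p_2=\beta/p$. Cancelling the common factor gives $p_2\varphi_2=p\varphi$ on $(r,\infty)$. By uniqueness of Laplace transforms, $p_2f_2=pf$, so $(p_2,F_2)=(p,F)$.

**For (b).** Put $\kappa=\beta/p$ and $s=r+\kappa+\xi$, with $\xi>0$ small.

If $\alpha=1$, then $h=f$ for every $p$ and $r$. If $\alpha<1$, take $v=f-\xi R_sf$. By Lemmas 1(b) and 3(i), it yields the same $h$ with an incubation distribution in $\mathcal F_0$. This distribution differs from $F$, because $m_s$ is positive and $m_s(0+)=0$.

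Now let $1<\alpha<2$. Define
$$\eta=\frac{\xi(\kappa+\xi)\varphi(s)}{\kappa\varphi(r)+\xi\varphi(s)},\qquad r_2=r+\eta,\qquad \kappa_2=s-r_2=\kappa+\xi-\eta .$$
Then $r_2>r$, $\kappa_2>0$, and $\kappa\eta\varphi(r)=\kappa_2\xi\varphi(s)$. Put $v=(h-\kappa_2R_sh)/p$. By (S1), $v+\kappa_2R_{r_2}v=h/p$ and
$$v=f+\frac{\kappa\eta}{\kappa+\xi}R_rf-\frac{\kappa_2\xi}{\kappa+\xi}R_sf=f\Big[1-A\Big\{\frac{m_s}{\varphi(s)}-\frac{m_r}{\varphi(r)}\Big\}\Big],$$
where $A=\kappa\eta\varphi(r)/(\kappa+\xi)$ is positive and tends to zero with $\xi$. By Lemma 3(ii), $v$ is positive and $v/\int v$ is the density of a member of $\mathcal F_0$. It gives the same $h$ with a proportion in $(0,1)$ and growth rate $r_2>r$. ∎
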